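\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\newtheorem{cornum}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title[Quantum Query Bounds for CUR Approximations]{Near-Optimal Quantum Query Bounds for CUR Approximations of Small Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many queries to the entries of an arbitrary real $m\times n$ matrix, $m\geq n$, a quantum algorithm needs in order to find a CUR approximation. We show that $\Ot(\sqrt{mnk}+m^{1/2}n^{1/4}\poly(k/\eps))$ queries suffice to select, with probability $9/10$, $O(k/\eps)$ columns and rows and a middle matrix of rank at most $k$ whose Frobenius error is within a factor $1+\eps$ of the truncated SVD. No assumption is made on coherence, conditioning, or spectral gaps. When $k/\eps$ is at most a small fixed power of $n$, the bound is $\Ot(\sqrt{mnk})$ and is optimal up to logarithmic factors; classical algorithms need $\Omega(mn)$ queries. In the same range of $k$ we obtain matching bounds for exact CUR decompositions and for computing the rank. For fixed $\eps$ and every $k$, we also show that producing explicit rank $k$ factors takes $\widetilde\Theta(mk)$ queries.
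\end{abstract}

\maketitle

\section{Introduction}

A low-rank approximation of a large matrix is described by far fewer numbers than the matrix itself, and one would like to find it without inspecting every entry. This matters most when the entries are computed on demand, for example from a kernel or a simulation. The \textit{CUR approximation} $A\approx CUR$, in which $C$ and $R$ are column and row submatrices of $A$, is an especially short description: it consists of two index sets and a small matrix $U$. Little accuracy is lost, since $O(k/\eps)$ columns and rows suffice to come within a factor $1+\eps$ of the best rank $k$ approximation \cite{BW}.

Hamm and Huang \cite{HH} compare two choices of the middle matrix: the pseudoinverse of the intersection of $C$ and $R$, and the optimal choice $C^\dagger AR^\dagger$. They prove that one reproduces $A$ exactly if and only if the other does, and they study the stability of the construction under noise and under changes of the sampling probabilities. The first choice needs only the selected columns and rows, so the real expense lies in the selection. The obstacle, noted in \cite{HH}, is a matrix with one nonzero entry. Any classical algorithm must read a constant fraction of such a matrix to approximate it. Algorithms of sublinear cost therefore make assumptions such as incoherence \cite{CD} or positive semidefiniteness \cite{MW}.

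A quantum algorithm finds the single entry with $O(\sqrt{mn})$ queries \cite{Grover}, and $k$ such entries with $O(\sqrt{mnk})$ queries. This raises the question of whether any matrix is harder. In general the entries that matter need not be large. They may be hidden beneath dense components of much greater norm, and they may have to be told apart from many competitors of almost equal importance. The best previous bound for arbitrary $n\times n$ matrices that we know of grows like $n^{3/2}$ \cite{SWZ}. We show that, when $k/\eps$ is at most a small power of the dimensions, no matrix is harder: up to logarithmic factors, a relative-error CUR approximation of any matrix costs as many queries as locating $k$ isolated entries.

\section{Main Results}

We state the results informally here and point to the full statements. Throughout, $A\in\R^{m\times n}$ with $m\geq n$, the matrix $A_k$ is a best rank $k$ approximation of $A$, and algorithms succeed with probability at least $9/10$. Cost always means the number of queries to entries of $A$; we make no claim about gate counts.

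\subsection{The Cost of a CUR Approximation}

\begin{thmnum}[Theorems \ref{THM:Main} and \ref{THM:Lower}]\label{THM:IntroA}
A quantum algorithm making
\[ \Ot\big(\sqrt{mnk}+m^{1/2}n^{1/4}\poly(k/\eps)\big) \]
queries finds the indices of $O(k/\eps)$ columns and rows, and a matrix $U$ of rank at most $k$, such that $\|A-CUR\|_F\leq(1+\eps)\|A-A_k\|_F$. If $k/\eps$ is at most a small fixed power of $n$, the cost is $\Ot(\sqrt{mnk})$, and $\Omega(\sqrt{mnk})$ quantum queries are necessary.
\end{thmnum}

The numbers of columns and rows are of optimal order \cite{BW}. The bound does not involve the singular values of $A$, even logarithmically. Its leading term also contains no power of $1/\eps$, although locating $k/\eps$ unrelated entries would cost $\sqrt{mnk/\eps}$ queries.

The proof has two main ingredients. The first is that the residual of a CUR approximation can be searched at essentially the speed of $A$ itself, even though $C$ and $R$ are too long to be read. The second is a decoupling result, Theorem \ref{THM:Decoupling}. We define a large length-squared sample of columns, which is too expensive to list, and a sparse random graph that splits it into nearly orthogonal groups. Each group is cheap to explore once one of its members is known. Apart from the groups attached to the current approximation, only the $k$ groups of largest spectral norm are needed, whatever the value of $\eps$, and one search finds them all.

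\subsection{Exact Decompositions and Rank}

\begin{cornum}[Corollary \ref{COR:Rank} and Theorem \ref{THM:Lower}]
Suppose that $A$ has unknown rank $k\geq1$, at most a small fixed power of $n$. Then $\Ot(\sqrt{mnk})$ quantum queries suffice to compute $k$ and an exact CUR decomposition with $k$ columns and $k$ rows. Each of the two tasks requires $\Omega(\sqrt{mnk})$ queries.
\end{cornum}

\subsection{Explicit Factorizations}

If the factors must be written out, we can remove the restriction on $k$.

\begin{thmnum}[Theorems \ref{THM:Explicit} and \ref{THM:Lower}]
For fixed $\eps$ and every $k\leq n$, finding $X\in\R^{m\times k}$ and $Y\in\R^{k\times n}$ with $\|A-XY\|_F\leq(1+\eps)\|A-A_k\|_F$ takes $\widetilde\Theta(mk)$ quantum queries.
\end{thmnum}

Thus, in the range of Theorem \ref{THM:IntroA}, specifying a CUR approximation is cheaper than writing down an approximate truncated SVD, by a factor $\sqrt{mk/n}$ up to logarithms. Classically both tasks cost $\Theta(mn)$ queries.

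\subsection{Layout}

Section \ref{SEC:Notation} fixes notation and the query model. Section \ref{SEC:Search} shows how to search a residual. Section \ref{SEC:Perturbation} proves the decoupling theorem and uses no quantum computation. Section \ref{SEC:Selection} assembles the algorithms and ends with a survey of earlier work. Sections \ref{SEC:Lower} and \ref{SEC:Rank} treat lower bounds and rank computation, and the Appendix proves a lemma on least squares.

\section{Notations}\label{SEC:Notation}

We assume $1\leq k\leq n\leq m$ and write $[n]=\{1,\dots,n\}$. The submatrices of $A$ with row set $I$ and column set $J$ are $A(I,:)$, $A(:,J)$, and $A(I,J)$. The pseudoinverse is $A^\dagger$, the identity is $\Id$, and singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order. For $C=A(:,J)$, put
\[ \tau=\|A-A_k\|_F,\qquad \Delta(J)=\|A-CC^\dagger A\|_F,\qquad \Delta_k(J)=\min_{\rank X\leq k}\|A-CX\|_F. \]
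The \textit{leverage score} of row $i$ of a matrix $B$ is $(BB^\dagger)_{ii}$. These scores sum to $\rank B$.

A \textit{sampling matrix} with probabilities $p_j$ is a diagonal matrix $D$ with independent entries, where $D_{jj}=p_j^{-1/2}$ with probability $p_j$ and $D_{jj}=0$ otherwise. If $X$ and $Y$ have columns $x_j$ and $y_j$, and $x_j=0$ whenever $p_j=0$, then independence gives
\begin{equation}\label{EQ:Variance}
\E\|XD^2Y^T-XY^T\|_F^2=\sum_{j:\,p_j>0}\Big(\frac1{p_j}-1\Big)\|x_j\|_2^2\|y_j\|_2^2.
\end{equation}

We use the standard quantum query model. The entries of $A$ belong to an arbitrary finite set of real numbers, encoded as bit strings, and a query applies the unitary $|i,j,z\rangle\mapsto|i,j,z\oplus A_{ij}\rangle$. Operations that do not involve this oracle are free. In particular, we may draw random numbers classically and then treat them as constants inside a quantum subroutine. The notation $\Ot$ and $\widetilde\Theta$ hides factors polylogarithmic in $m$ and in the reciprocals of the accuracy and failure parameters.

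\section{Searching the Residual of a CUR Approximation}\label{SEC:Search}

\subsection{Preliminaries from Quantum Algorithms}

We need two known algorithms. The first extends Grover search.

\begin{theorem}[\cite{DHHM}]\label{THM:Top}
Given $t\leq N$ and oracle access to a function $f$ from $[N]$ to an ordered set, $O(\sqrt{Nt})$ evaluations suffice to find, with probability at least $0.99$, $t$ indices at which $f$ is largest.
\end{theorem}

We break ties by index, so that the answer is unique, and we return all indices if $t>N$. Applied to an indicator function, the theorem lists a set of at most $t$ elements.

\begin{theorem}[{\cite[Theorem 3.1]{AG}}]\label{THM:AG}
Given $0<\theta<1$ and oracle access to the rows of $B\in\R^{N\times d}$, $\Ot(\sqrt{Nd}/\theta)$ row evaluations suffice to find, with high probability, an explicit matrix $\tilde B$ such that
\[ (1-\theta)\|Bx\|_2\leq\|\tilde Bx\|_2\leq(1+\theta)\|Bx\|_2\quad\text{for all }x\in\R^d.\]
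\end{theorem}

For $d=1$ this estimates the norm of a vector. For a small constant $\theta$, a fixed multiple of $B(i,:)(\tilde B^T\tilde B)^\dagger B(i,:)^T$ is an estimate $\hat\ell_i\in[\ell_i,2\ell_i]$ of the leverage score $\ell_i$. Once $\tilde B$ is known, $\hat\ell_i$ costs one row evaluation.

The errors of these routines are handled in the usual way. If the correct answer is unique, a majority vote over $O(\log(1/\beta))$ runs reduces the error probability to $\beta$. For Theorem \ref{THM:AG}, one instead returns an output that is spectrally close to more than half of the outputs. A routine with a \textit{unique} correct answer and sufficiently small error can be run reversibly and used as the oracle in Theorem \ref{THM:Top}. Our algorithms make polynomially many calls, nested to a bounded depth. Hence, at the price of logarithmic factors, these errors add at most $1/100$ to the total failure probability, and we omit them from intermediate statements. A routine that exceeds its stated budget because of an unlucky random choice is stopped, and this counts as a failure.

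\subsection{Cross Residuals}

The next lemma combines Theorem \ref{THM:AG} with a result of Chen and Price \cite{CP}. It is proved in Appendix \ref{SEC:Appendix}.

\begin{lemma}\label{LEM:Regression}
Let $N\leq m$ and $0<\beta,\delta\leq1$, and suppose that each row of $B\in\R^{N\times d}$ can be computed with $q$ queries. With $\Ot(q\sqrt N\poly(d/(\beta\delta)))$ queries one can find a random diagonal matrix $S$ with $O(d/(\beta\delta^2))$ nonzero entries such that, for each fixed matrix $Y$ with $N$ rows, with probability at least $1-\delta$,
\[ \|B(SB)^\dagger SY-BB^\dagger Y\|_F^2\leq\beta\|Y-BB^\dagger Y\|_F^2. \]
In that event, $\|Y-B(SB)^\dagger SY\|_F^2\leq(1+\beta)\|Y-BB^\dagger Y\|_F^2$.
\end{lemma}

Take $B=C=A(:,J)$, let $I$ be the support of $S$, and put $R=A(I,:)$. Then $C(SC)^\dagger SA=CGR$, where $G$ is a weighted pseudoinverse of the intersection $A(I,J)$. More generally, for any known $I$, $J$, and $G$, we call
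\[ E=A-CGR \]
a \textit{cross residual of size} $P=|I|+|J|+1$. If $J$ is empty, then $E=A$. One entry $E_{ij}=A_{ij}-C(i,:)GR(:,j)$ costs $P$ queries, so a direct search of $E$ loses a factor $P$. We avoid this loss by sharing queries among columns. Put $b=\lceil\sqrt n\rceil$ and call a set of at most $b$ columns a \textit{slab}.

\begin{lemma}\label{LEM:Search}
Let $E$ be a cross residual of size $P$, and let $\phi(i,j)$ be a known real function of $i$, $j$, and $E_{ij}$.
\begin{enumerate}[(i)]
\item For a slab $T$, maximizing $\phi$ on $[m]\times T$ costs $\Ot(\sqrt{mb}+P\sqrt m)$ queries.
\item Finding the $t$ columns with the largest values of $\max_i\phi(i,j)$, together with these values, costs $\Ot(\sqrt{mnt}+tPm^{1/2}n^{1/4})$ queries.
\item With $\Ot(\sqrt{mn}+Pm^{1/2}n^{1/4})$ queries one can find a number $\Lambda$ such that $\|E\|_F^2\leq\Lambda\leq2\|E\|_F^2$ with probability at least $1-\delta$.
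\end{enumerate}
\end{lemma}

\begin{proof}
For (i), first read $R(:,T)$, using at most $bP\leq2P\sqrt m$ queries. Given $i$, read $C(i,:)$. Each $E_{ij}$ with $j\in T$ now costs one query, so $\max_{j\in T}\phi(i,j)$ costs $P+\Ot(\sqrt b)$ queries. Maximize this quantity over $i$ using Theorem \ref{THM:Top}.

For (ii), partition $[n]$ into at most $b$ slabs and order the slabs by their best columns. The best $t$ columns lie in the best $t$ slabs. By (i), finding these slabs costs $\Ot(\sqrt{bt}\,(\sqrt{mb}+P\sqrt m))$ queries. They contain at most $tb$ columns, and a direct search for the best $t$ of those costs $\Ot(\sqrt{t^2b}\cdot P\sqrt m)$.

For (iii), draw independent standard exponential variables $\omega_{ij}$ and use (ii) to find $\max_{i,j}E_{ij}^2/\omega_{ij}$. This maximum has the distribution of $\|E\|_F^2/\omega$ with $\omega$ standard exponential. Both $\Prob(\omega>1)$ and $\Prob(\omega<1/2)$ are below $0.4$, so we may take the median of $O(\log(2/\delta))$ independent trials.
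\end{proof}

\section{Perturbation Analysis for Sampled Columns}\label{SEC:Perturbation}

In this section we define a large random sample of columns and determine which parts of it may be discarded. Fix $0<\eta\leq1/10$ and $0<\delta<1$, and put $\gamma=\eta^2/k$. Let $E=A-CGR$ be a cross residual of size $P$, with $C=A(:,J)$, and let $F=A-CC^\dagger A$. We assume that
\begin{equation}\label{EQ:Assume}
\|E\|_F\leq1,\qquad \|E-F\|_F^2\leq\gamma^2\delta.
\end{equation}
Let the columns of $Z$ be an orthonormal basis of the row space of $R$. Then
\[ A=MZ^T+E,\qquad M=CGRZ. \]
Put $\ell_j=\|Z(j,:)\|_2^2$ and fix numbers $\hat\ell_j\in[\ell_j,2\ell_j]$. We use the parameters
\[ s=\frac{2P}{\gamma^2\delta},\qquad Q=\frac{2sP}{\delta},\qquad r=\frac{16Q^2}{\gamma^2}\ln\frac{Q^2}{\delta},\qquad Q_1=\frac{r(1+\ln(mn)+2P)+1}{\delta}. \]

\subsection{A Large Column Sample}

Let $w_j=\hat\ell_j+\|E(:,j)\|_2^2$ and $p_j=\min\{1,sw_j\}$, and note that $\sum_jw_j\leq2P$. Draw independent uniform variables $\xi_1,\dots,\xi_n$ in $(0,1)$. Put $\Omega=\{j:\xi_j\leq p_j\}$, and let $D$ be the corresponding $n\times n$ sampling matrix. For an orthogonal projection $\Pi$ on $\R^m$, write $\rho(\Pi)=\|(\Id-\Pi)A\|_F$. Since $\|E\|_F\leq1$,
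\begin{equation}\label{EQ:M}
\|(\Id-\Pi)M\|_F=\|(\Id-\Pi)(A-E)\|_F\leq\rho(\Pi)+1.
\end{equation}

\begin{lemma}\label{LEM:Sample}
With probability at least $1-4\delta$,
\begin{equation}\label{EQ:Sample}
|\Omega|\leq Q,\qquad\|ED\|_F^2\leq2,\qquad\|(E-F)D\|_F\leq\gamma,
\end{equation}
and every orthogonal projection $\Pi$ of rank at most $k$ satisfies
\begin{equation}\label{EQ:PCP}
\big|\,\|(\Id-\Pi)AD\|_F-\rho(\Pi)\big|\leq3\eta(\rho(\Pi)+1).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[ \Phi=\begin{bmatrix}Z^T\\E\end{bmatrix},\qquad \Psi=\Phi(D^2-\Id)\Phi^T=\begin{bmatrix}\Psi_{11}&\Psi_{12}\\\Psi_{12}^T&\Psi_{22}\end{bmatrix}.\]
Column $j$ of $\Phi$ has squared norm at most $w_j$, so \eqref{EQ:Variance} gives $\E\|\Psi\|_F^2\leq2P/s$. The same identity, applied to the row vector of column norms of $E$, gives $\E(\tr\Psi_{22})^2\leq1/s$. Also $\E|\Omega|\leq2sP$ and $\E\|(E-F)D\|_F^2\leq\gamma^2\delta$. By Markov's inequality, with probability at least $1-4\delta$,
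\[ \|\Psi\|_F\leq\gamma,\qquad|\tr\Psi_{22}|\leq\gamma,\qquad|\Omega|\leq Q,\qquad\|(E-F)D\|_F\leq\gamma. \]
As $\|ED\|_F^2=\|E\|_F^2+\tr\Psi_{22}$, this proves \eqref{EQ:Sample}.

Write $M'=(\Id-\Pi)M$ and $\rho=\rho(\Pi)$. Expanding the square,
\[ \|(\Id-\Pi)AD\|_F^2-\rho^2=\tr(M'\Psi_{11}M'^T)+2\tr(M'\Psi_{12})+\tr\Psi_{22}-\tr(\Pi\Psi_{22}). \]
By \eqref{EQ:M}, the right side has absolute value at most
\[ \gamma(\rho+1)^2+2\gamma(\rho+1)+\gamma+\sqrt k\gamma\leq5\eta^2(\rho+1)^2.\]
Now \eqref{EQ:PCP} follows from $|x-y|^2\leq|x^2-y^2|$ for $x,y\geq0$.
\end{proof}

\subsection{Decoupling the Sample}

Draw further independent uniform variables $\zeta_1,\dots,\zeta_m$ in $(0,1)$. Let $\Gamma$ be the bipartite graph on all rows and columns in which
\[ \text{row $i$ is joined to column $j$}\quad\Longleftrightarrow\quad\zeta_i\xi_j\leq rE_{ij}^2. \]
Call column $j$ an \textit{anchor} if $\xi_j\leq r\hat\ell_j$. Testing for an edge requires only one entry of $E$. Because all entries of a row share the same $\zeta_i$, correlated columns tend to have a common neighbor.

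\begin{lemma}\label{LEM:Graph}
With probability at least $1-6\delta$, the conclusions of Lemma \ref{LEM:Sample} hold together with the following.
\begin{enumerate}[(i)]
\item The number of edges plus the number of anchors is at most $Q_1$.
\item If columns $j$ and $j'$, possibly equal, have no common neighbor in $\Gamma$, then $|(DE^TED)_{jj'}|\leq\gamma/Q$.
\item The sum of $\ell_j/p_j$ over all $j\in\Omega$ that are not anchors is at most $\gamma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<x\leq1$ we have
\[ \Prob(\zeta_i\xi_j\leq x)=x+x\ln\frac1x\leq x(1+\ln(mn))+\frac1{mn},\]
and the final bound is trivial for $x=0$ and $x>1$. So the expected number of edges is at most $r(1+\ln(mn))+1$. The expected number of anchors is at most $2rP$. Thus (i) fails with probability at most $\delta$.

For (ii), condition on values of the $\xi_j$ for which \eqref{EQ:Sample} holds. Only $j,j'\in\Omega$ need be considered. Let $x$ and $y$ be the corresponding columns of $ED$, and put $\mu_i=\min\{x_i^2,y_i^2\}$. Since $\xi_j\leq p_j$ and $\xi_{j'}\leq p_{j'}$, row $i$ is a common neighbor whenever $\zeta_i\leq r\mu_i$. The probability that there is no common neighbor is therefore at most $\exp(-r\sum_i\mu_i)$. On the other hand,
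\[ |\langle x,y\rangle|\leq\sum_i\sqrt{\mu_i}\,(|x_i|+|y_i|)\leq4\Big(\sum_i\mu_i\Big)^{1/2}. \]
If $|\langle x,y\rangle|>\gamma/Q$, that probability is thus at most $\delta/Q^2$. A union bound over pairs shows that (ii) fails with probability at most $\delta$.

Finally, if $j\in\Omega$ is not an anchor, then $\ell_j/p_j\leq\hat\ell_j/\xi_j<1/r$. This gives (iii), as $Q/r\leq\gamma^2$.
\end{proof}

We identify a connected component of $\Gamma$ with its set of columns, ignoring isolated rows. A component is \textit{anchored} if it contains an anchor. It is a \textit{candidate} if it contains an edge and no anchor. Every other component is an isolated column. The \textit{weight} of a component $K$ is
\[ \nu(K)=\|(ED)(:,K)\|_2^2. \]
A family $\mathcal K$ of at most $k$ candidates is \textit{leading} if either it contains all candidates, or it has exactly $k$ members and $\nu(K)\leq\nu(K')+\gamma$ for all candidates $K\notin\mathcal K$ and $K'\in\mathcal K$.

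\begin{theorem}\label{THM:Decoupling}
Assume \eqref{EQ:Assume} and the conclusions of Lemma \ref{LEM:Graph}. Let $J'$ be the union of $J$, the anchored components, and the members of a leading family. Then $|J'|\leq|J|+Q_1$ and
\[ \Delta_k(J')\leq(1+20\eta)\tau+30\eta. \]
\end{theorem}

\begin{proof}
Each added column is an anchor or lies on an edge, which gives the size bound.

We first remove the part of each unanchored column that lies in the range of $C$. Let $K_0$ be the union of the anchored components, and let $B$ agree with $AD$ on $K_0$ and with $FD$ on all other columns. If $D_1$ denotes $D$ with the entries in $K_0$ set to zero, then
\[ AD-B=MZ^TD_1+(E-F)D_1. \]
Lemma \ref{LEM:Graph}(iii) says that $\|Z^TD_1\|_F\leq\gamma$. With \eqref{EQ:M} and \eqref{EQ:Sample}, this gives $\|(\Id-\Pi)(AD-B)\|_F\leq2\gamma(\rho(\Pi)+1)$. By \eqref{EQ:PCP}, every orthogonal projection $\Pi$ of rank at most $k$ therefore satisfies
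\begin{equation}\label{EQ:B}
\big|\,\|(\Id-\Pi)B\|_F-\rho(\Pi)\big|\leq5\eta(\rho(\Pi)+1).
\end{equation}

Next we show that $B^TB$ is nearly block diagonal. The blocks are $K_0$ and the individual components outside $K_0$. Let $H$ be the block diagonal part of $B^TB$. Since $A^TF=F^TF$, the off-diagonal blocks of $B^TB$ are those of $DF^TFD$. By \eqref{EQ:Sample},
\begin{equation}\label{EQ:Gram}
\|DF^TFD-DE^TED\|_F\leq\gamma(\|ED\|_F+\|FD\|_F)\leq5\gamma.
\end{equation}
The off-diagonal blocks of $DE^TED$ have at most $Q^2$ nonzero entries, each of size at most $\gamma/Q$ by Lemma \ref{LEM:Graph}(ii). Hence $\|B^TB-H\|_2\leq6\gamma$. Also, by \eqref{EQ:Gram}, the largest eigenvalue of the block of $H$ belonging to a component $K$ outside $K_0$ is within $5\gamma$ of $\nu(K)$.

Now keep $K_0$ and the members of the leading family, and set the other blocks of $B$ and $H$ to zero. Call the results $B'$ and $H'$, so that $\|B'^TB'-H'\|_2\leq6\gamma$. We claim that every eigenvalue of a discarded block $K$ of $H$ is at most $\lambda_k(H')+11\gamma$. Such an eigenvalue is at most $\nu(K)+5\gamma$. If $K$ is an isolated column, then $\nu(K)\leq\gamma$ by Lemma \ref{LEM:Graph}(ii) with $j=j'$. If $K$ is a candidate, then $k$ retained blocks each have an eigenvalue of at least $\nu(K)-6\gamma$, so $\lambda_k(H')\geq\nu(K)-6\gamma$. The claim follows in both cases.

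The spectrum of $H$ is the union of the spectra of its blocks, so the claim gives $\lambda_i(H)\leq\lambda_i(H')+11\gamma$ for $i\leq k$. Two applications of Weyl's inequality yield
\[ \sigma_i(B)^2\leq\sigma_i(B')^2+23\gamma,\qquad i\leq k. \]
Let $\Pi$ project onto the range of a best rank $k$ approximation of $B'$. This range lies in that of $A(:,J')$, because $F(:,j)$ is a combination of $A(:,j)$ and the columns of $C$. Since $\|\Pi B\|_F\geq\|\Pi B'\|_F$ and $k\gamma=\eta^2$,
\[ \|(\Id-\Pi)B\|_F^2\leq\|B\|_F^2-\sum_{i\leq k}\sigma_i(B')^2\leq\|B-B_k\|_F^2+23\eta^2. \]
Applying \eqref{EQ:B} to the projection onto the range of $A_k$ gives $\|B-B_k\|_F\leq\tau+5\eta(\tau+1)$. Applying it to $\Pi$ then gives
\[ (1-5\eta)\rho(\Pi)\leq(1+5\eta)\tau+15\eta. \]
The theorem follows because $\Delta_k(J')\leq\rho(\Pi)$ and $\eta\leq1/10$.
\end{proof}

\section{Row and Column Selection by Quantum Search}\label{SEC:Selection}

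The algorithm starts from a crude set of columns and then alternates between enlarging and compressing it.

\subsection{An Initial Choice of Columns}

The approximation factor in the next result is very large, but it depends only on the dimensions. This is what keeps the singular values of $A$ out of the final bound.

\begin{proposition}\label{PROP:Initial}
Let $L=\lceil\log_2(100n)\rceil$. With $\Ot(\sqrt{mnk}+m^{1/2}n^{1/4}\poly(k))$ queries one can find a set $J$ with $|J|\leq200kL^2$ such that $\Delta(J)\leq2(3m^2)^L\tau$ with probability at least $0.97$.
\end{proposition}

\begin{proof}
Draw a chain $[n]=N_0\supset N_1\supset\dots\supset N_L$, keeping each element independently with probability $1/2$ at each step. Then $N_L=\emptyset$ with probability at least $0.99$. Put $t=200kL$ and $J_L=\emptyset$. For $l=L-1,\dots,0$, apply Lemma \ref{LEM:Regression} to $C=A(:,J_{l+1})$ with $\beta=1$ and $\delta=1/(100L)$, and let $E$ be the resulting cross residual. Form $J_l$ by adding to $J_{l+1}$ the $t$ columns $j\in N_l$ with the largest $\|E(:,j)\|_\infty$, or all of $N_l$ if $|N_l|\leq t$. Return $J_0$. The cost follows from Lemma \ref{LEM:Search}(ii).

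Call $j\in N_l$ \textit{exposed} if $A_k(:,j)$ is not of the form $A_k(:,N_{l+1})x$ with $\|x\|_2\leq1$. We claim that the expected number of exposed columns is at most $2k$. Condition on $N_l$, and let $\mathcal E_j$ be the event that $A_k(:,j)$ has no such representation using $N_{l+1}\setminus\{j\}$. This event is independent of whether $j\in N_{l+1}$. So the expected number of exposed columns equals the expected number of $j\in N_{l+1}$ for which $\mathcal E_j$ occurs.

For $j\in N_{l+1}$, let $y=A_k(:,N_{l+1})^\dagger A_k(:,j)$. Then $y_j=\|y\|_2^2=h_j$, the leverage score of column $j$ of $A_k(:,N_{l+1})$. If $h_j\leq1/2$, deleting the entry $y_j$ and dividing by $1-h_j$ gives a representation of squared norm $h_j/(1-h_j)\leq1$. Thus $\mathcal E_j$ forces $h_j>1/2$. The scores sum to at most $k$, which proves the claim. By Markov's inequality, with probability at least $0.99$ every level has fewer than $t$ exposed columns.

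Let $d_l$ be the Frobenius norm of the residual of $A(:,N_l)$ after orthogonal projection onto the range of $A(:,J_l)$. If $j\in N_l$ is not exposed, then
\[ A(:,j)=A(:,N_{l+1})x+(A-A_k)(:,j)-(A-A_k)(:,N_{l+1})x \]
lies within $d_{l+1}+2\tau$ of the range of $C$. Use the guarantee of Lemma \ref{LEM:Regression} with $Y$ equal to the submatrix of these columns, which is fixed before $S$ is drawn. With probability at least $0.99$, at every level each of them satisfies
\[ \|E(:,j)\|_\infty\leq\sqrt{2n}\,(d_{l+1}+2\tau). \]
If $|N_l|>t$, one of the $t$ selected columns is not exposed, so the same bound holds for every unselected column of $N_l$. The distance of $A(:,j)$ from the range of $C$ is at most $\sqrt m\|E(:,j)\|_\infty$. Consequently $d_l\leq n\sqrt{2m}\,(d_{l+1}+2\tau)$, and so
\[ d_l+2\tau\leq3m^2(d_{l+1}+2\tau).\]
Since $d_L=0$ and $d_0=\Delta(J_0)$, the proof is complete.
\end{proof}

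\subsection{Enlarging the Column Set}

\begin{proposition}\label{PROP:Refine}
Let $J\subset[n]$ and $0<\eta,\delta\leq1/10$, and let $\poly$ denote a polynomial in $|J|$, $k$, $1/\eta$, $1/\delta$, and $\log(2m)$. With $\Ot(\sqrt{mnk}+m^{1/2}n^{1/4}\poly)$ queries one can find a set $J'$ of size $\poly$ such that, with probability at least $1-\delta$,
\[ \Delta_k(J')\leq(1+\eta)\tau+\eta\Delta(J). \]
\end{proposition}

\begin{proof}
We prove the bound $(1+20\eta)\tau+60\eta\Delta(J)$ with failure probability $11\delta$. Rescaling $\eta$ and $\delta$ then gives the statement.

\textit{Normalization.} Put $\gamma=\eta^2/k$, and apply Lemma \ref{LEM:Regression} to $C=A(:,J)$ with $\beta=\gamma^2\delta$. Compute $\Lambda$ for the resulting cross residual $E$ by Lemma \ref{LEM:Search}(iii). Except with probability $2\delta$,
\[ \Delta(J)^2\leq\|E\|_F^2\leq\Lambda\leq4\Delta(J)^2,\qquad\|E-F\|_F^2\leq\gamma^2\delta\Delta(J)^2. \]
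If $\Lambda=0$, then $\Delta_k(J)=\tau$ and we return $J$. Otherwise scale $A$ so that $\Lambda=1$. Then \eqref{EQ:Assume} holds and $1\leq2\Delta(J)$.

Obtain the estimates $\hat\ell_j$ from Theorem \ref{THM:AG} applied to $R^T$, and draw the $\xi_j$ and $\zeta_i$. The parameters $P,s,Q,r,Q_1$ are all $\poly$. If $\sqrt n\leq Q_1^2/\delta$, return $J'=[n]$, which has size $\poly$ and satisfies $\Delta_k(J')=\tau$. Otherwise assume the conclusions of Lemma \ref{LEM:Graph}, which fail with probability at most $6\delta$. By Theorem \ref{THM:Decoupling}, it remains to find the anchored components and a leading family.

\textit{Exploring a component.} Testing an edge or an anchor costs at most $P$ queries. Theorem \ref{THM:Top} therefore lists all anchors, or all neighbors of a given vertex, with $\Ot(P\sqrt{mQ_1})$ queries. A component has at most $Q_1+1$ vertices. Breadth-first search thus finds the component of a given vertex, and also all anchored components, with $\Ot(\sqrt m\poly)$ queries.

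\textit{Computing a weight.} Weights can only be estimated, whereas a search needs a uniquely defined value. We use random rounding. Draw $u$ uniformly from $(0,1)$ and put
\[ \kappa(K)=\lfloor\nu(K)/\gamma+u\rfloor. \]
Then $\kappa(K)\leq\kappa(K')$ implies $\nu(K)\leq\nu(K')+\gamma$.

Given a candidate $K$ and a small $\theta>0$, Theorem \ref{THM:AG} estimates $\|E(:,j)\|_2^2$, and hence $p_j$, to relative error $\theta$ for each $j\in K$. These estimates determine $K\cap\Omega$ unless some $j\in[n]$ has $|\xi_j-p_j|\leq\theta p_j$. That event has probability at most $2\theta\sum_jp_j\leq2\theta Q$. Next apply Theorem \ref{THM:AG} to $E(:,K\cap\Omega)$ and scale the columns using the estimates of $p_j$. This gives $\nu(K)$ to relative error $O(\theta)$, and so to additive error $O(\theta)$, since $\nu(K)\leq2$. The result determines $\kappa(K)$ unless $\nu(K)/\gamma+u$ is within $O(\theta/\gamma)$ of an integer. The probability that this happens for some candidate is $O(Q_1\theta/\gamma)$.

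Choose $\theta=1/\poly$ so that each of the two exceptional events has probability at most $\delta$. Both events are determined by the classical random choices already made. Outside them, $\kappa(K)$ is computed exactly, for every candidate, with $\Ot(\sqrt m\poly)$ queries.

\textit{Finding a leading family.} Permute the columns at random and cut them into at most $b$ slabs. Two given columns share a slab with probability at most $(b-1)/(n-1)\leq2/\sqrt n$. So, except with probability $Q_1^2/\sqrt n\leq\delta$, each slab contains at most one column that is not isolated in $\Gamma$. Define $f(T)=\kappa(K)$ if the slab $T$ contains the column of smallest index of a candidate $K$, and $f(T)=-1$ otherwise. Each candidate then corresponds to exactly one slab.

To compute $f(T)$, maximize $rE_{ij}^2-\zeta_i\xi_j$ on $[m]\times T$ by Lemma \ref{LEM:Search}(i). If the maximum is negative, return $-1$. Otherwise we have found the only column of $T$ that is not isolated. Explore its component, check the definition of $f$, and compute $\kappa$ if required. This costs $\Ot(\sqrt{mb}+\sqrt m\poly)$ queries. By Theorem \ref{THM:Top}, finding the $k$ slabs with the largest values of $f$ costs
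\[ \Ot\big(\sqrt{bk}\,(\sqrt{mb}+\sqrt m\poly)\big)=\Ot\big(\sqrt{mnk}+m^{1/2}n^{1/4}\poly\big) \]
queries. Those among them with $f(T)\geq0$ give a leading family.
\end{proof}

\subsection{Enforcing the Rank}

We enforce the rank by approximately truncating the whole product $CGR$, an option raised in \cite{HH}, and then reduce the numbers of rows and columns.

\begin{proposition}\label{PROP:Compress}
Let $J\subset[n]$ and $0<\eta,\delta\leq1/10$. With $\Ot(\sqrt m\poly(|J|,k,1/\eta,1/\delta))$ queries one can find sets $I_*$ and $J_*$ of size $O(k/(\eta\delta^2))$ and a matrix $U$ of rank at most $k$ such that, with probability at least $1-\delta$,
\[ \Delta(J_*)\leq\|A-A(:,J_*)UA(I_*,:)\|_F\leq(1+\eta)\Delta_k(J). \]
\end{proposition}

\begin{proof}
The first inequality always holds. For the second, it suffices to obtain the factor $1+O(\eta)$ with failure probability $3\delta$.

Put $C=A(:,J)$ and $\alpha=\|CC^\dagger A-(CC^\dagger A)_k\|_F$, so that $\Delta_k(J)^2=\Delta(J)^2+\alpha^2$. Lemma \ref{LEM:Regression} with $\beta=\eta^2$ gives $G$ and $R$ with $\|CGR-CC^\dagger A\|_F\leq\eta\Delta(J)$. Theorem \ref{THM:AG}, applied to $C$ and $R^T$, gives explicit $\tilde C$ and $\tilde R$ such that, for all $X$,
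\[ (1-\eta)^2\|CXR\|_F\leq\|\tilde CX\tilde R\|_F\leq(1+\eta)^2\|CXR\|_F. \]
The matrix $G'=\tilde C^\dagger(\tilde CG\tilde R)_k\tilde R^\dagger$ minimizes $\|\tilde C(G-X)\tilde R\|_F$ over $X$ of rank at most $k$. As $(CGR)_k$ has the form $CXR$ for such an $X$,
\[ \|CGR-CG'R\|_F\leq(1+O(\eta))\|CGR-(CGR)_k\|_F\leq(1+O(\eta))(\alpha+\eta\Delta(J)). \]
Thus $\|CC^\dagger A-CG'R\|_F\leq\alpha+O(\eta)\Delta_k(J)$, and the Pythagorean theorem gives
\[ \|A-CG'R\|_F\leq(1+O(\eta))\Delta_k(J). \]

Factor $G'=G_1G_2$, where $G_1$ has $k$ columns. A row of $B=CG_1$ costs $|J|$ queries. Lemma \ref{LEM:Regression} with $\beta=\eta$ gives a set $I_*$ and a $k\times n$ matrix $X=(SB)^\dagger SA=G_3A(I_*,:)$, with $G_3$ known, such that
\[ \|A-BX\|_F^2\leq(1+\eta)\|A-CG'R\|_F^2.\]
A column of $X$ costs $|I_*|$ queries. Apply the lemma again, to $X^T$ with $Y=A^T$. This gives $J_*$ and a known $G_4$ with $\|A-A(:,J_*)G_4X\|_F^2\leq(1+\eta)\|A-BX\|_F^2$. Take $U=G_4G_3$.
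\end{proof}

\subsection{Putting the Steps Together}

\begin{theorem}\label{THM:Main}
There is an absolute constant $c\geq1$ and a quantum algorithm with the following property. For every $A\in\R^{m\times n}$, $1\leq k\leq n\leq m$, and $0<\eps<1$, it makes
\[ \Ot\big(\sqrt{mnk}+m^{1/2}n^{1/4}(k/\eps)^c\big) \]
queries and returns sets $I,J$ of size $O(k/\eps)$ and a matrix $U$ of rank at most $k$ such that, with probability at least $9/10$,
\begin{equation}\label{EQ:Goal}
\|A-A(:,J)UA(I,:)\|_F\leq(1+\eps)\|A-A_k\|_F.
\end{equation}
If $k/\eps\leq n^{1/(4c)}$, the number of queries is $\Ot(\sqrt{mnk})$.
\end{theorem}

\begin{proof}
Start with the set given by Proposition \ref{PROP:Initial}. A \textit{round} applies Proposition \ref{PROP:Refine}, applies Proposition \ref{PROP:Compress} to the result, and replaces $J$ by $J_*$. Perform $t$ rounds with $\eta=1/10$ and $\delta=1/(100t)$. Each successful round gives
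\[ \Delta(J_*)\leq1.21\tau+0.11\Delta(J), \]
and every round starts with $|J|=\Ot(k)$. After a suitable number $t=O(\log^2(2m))$ of rounds,
\[ \Delta(J)\leq1.36\tau+0.11^t\cdot2(3m^2)^L\tau\leq2\tau. \]
Now perform one round with $\eta=\eps/10$ and $\delta=1/100$, and return its CUR approximation. It has $O(k/\eps)$ columns and rows, and its error is at most $(1+\eta)(1+3\eta)\tau\leq(1+\eps)\tau$.

The initial choice fails with probability at most $0.03$, the first $t$ rounds with probability at most $0.02$, the last round with probability at most $0.02$, and the quantum subroutines with probability at most $0.01$. Summing the costs of the rounds gives the query bound.
\end{proof}

The exponent $c$ produced by this proof is large, and we have not tried to reduce it. If we can afford to read the selected columns and rows, a simpler algorithm works for every $k$.

\begin{theorem}\label{THM:Explicit}
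For all $1\leq k\leq n\leq m$ and $0<\eps<1$, the output of Theorem \ref{THM:Main}, together with all entries of $A(:,J)$ and $A(I,:)$, can be found with $\Ot(mk/\eps+nk/\eps^3)$ queries.
\end{theorem}

\begin{proof}
Read each row and column in full when it is selected. Lemma \ref{LEM:Regression} and Theorem \ref{THM:AG} are then applied only to known matrices and cost nothing. An entry of a cross residual costs one query. Direct use of Theorem \ref{THM:Top} therefore gives parts (ii) and (iii) of Lemma \ref{LEM:Search} without the terms involving $P$. In particular, Proposition \ref{PROP:Initial} costs $\Ot(mk)$ queries.

We replace Proposition \ref{PROP:Refine} by adaptive sampling \cite{DRVW}. Given $J$, form $E=A-CGR$ with $\beta=1$ and find $\Lambda$ with $\|E\|_F^2\leq\Lambda\leq4\Delta(J)^2$. If $\Lambda=0$, keep $J$. Otherwise put $s=4k/(\eta\delta)$ and mark each entry independently with probability $1-\exp(-sE_{ij}^2/\Lambda)$. With probability at least $1-\delta$ there are at most $s/\delta$ marks, and we list them with $\Ot(\sqrt{mns/\delta})$ queries. Form $J'$ by adding to $J$ every column that contains a mark.

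Column $j$ contains a mark with probability $p_j=1-\exp(-s\|E(:,j)\|_2^2/\Lambda)$, and these events are independent. Let $D$ be the associated sampling matrix, and let $V$ hold the first $k$ right singular vectors of $A$. The matrix $(CGR+ED^2)VV^T$ has rank at most $k$, its range lies in that of $A(:,J')$, and its squared distance from $A$ is $\tau^2+\|ED^2V-EV\|_F^2$. By \eqref{EQ:Variance} and $e^x-1\geq x$, the last term has expectation at most $k\Lambda/s$. Hence, with total failure probability at most $4\delta$,
\[ \Delta_k(J')^2\leq\tau^2+\eta\Delta(J)^2. \]

Now repeat the proof of Theorem \ref{THM:Main}, using $\delta/4$ in place of $\delta$ in this step. In the first $t$ rounds take $\eta=1/100$, which gives the same recursion at a cost of $\Ot(mk)$ queries per round. In the last round, $\eta=\eps/10$ gives $\Delta_k(J')\leq(1+2\eta)\tau$ with $|J'|=\Ot(k/\eps)$. Proposition \ref{PROP:Compress} then reads $\Ot(k/\eps^3)$ rows and $O(k/\eps)$ further columns.
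\end{proof}

\subsection{Survey of Earlier Work}

For a recent account of CUR approximations, see \cite{EKN}. Classical algorithms for \eqref{EQ:Goal} go back to \cite{DMM}, and the optimal size is due to Boutsidis and Woodruff \cite{BW}. These algorithms read the whole matrix.

The quantum recommendation algorithm of Kerenidis and Prakash \cite{KP} and its classical counterpart \cite{Tang} assume a data structure for length-squared sampling, whose construction requires all entries, and their errors are proportional to $\|A\|_F$. With access to entries only, Song, Woodruff, and Zhang \cite{SWZ} give a quantum relative-error algorithm with running time $\Ot(n^{3/2}k^{1/2}/\eps)$ for square matrices. Chen, Gily\'en, and de Wolf \cite{CGW} show that approximating a top eigenvector with a constant spectral gap takes $n^{3/2\pm o(1)}$ queries. That lower bound does not apply to \eqref{EQ:Goal}, which allows one to miss a direction carrying a negligible part of the Frobenius norm. Table \ref{TAB:Compare} compares the query bounds for \eqref{EQ:Goal} and its explicit version.

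\begin{table}[ht]
\centering\small
\caption{Queries for rank $k$ approximation of an arbitrary $n\times n$ matrix with fixed $\eps$. The last row assumes $k\leq n^{1/(4c)}$.}\label{TAB:Compare}
\begin{tabular}{|c|c|c|c|}\hline
Model & Output & Queries & Reference\\\hline\hline
Classical & CUR or factors & $\Theta(n^2)$ & \cite{BW}, Theorem \ref{THM:Lower}\\\hline
Quantum & factors & $\Ot(n^{3/2}k^{1/2})$ & \cite{SWZ}\\\hline
Quantum & factors & $\widetilde\Theta(nk)$ & Theorems \ref{THM:Explicit}, \ref{THM:Lower}\\\hline
Quantum & $I,J,U$ & $\widetilde\Theta(n\sqrt k)$ & Theorems \ref{THM:Main}, \ref{THM:Lower}\\\hline
\end{tabular}
\end{table}

Several of our steps adapt known ideas. The halving and leave-one-out argument in Proposition \ref{PROP:Initial} comes from Cohen et al.\ \cite{CLM}, and it also underlies Theorem \ref{THM:AG}. Lemma \ref{LEM:Sample} is a projection-cost preservation statement in the sense of \cite{CEM}. The two successive regressions in Proposition \ref{PROP:Compress} follow \cite{DMM}. Sharing queries within a block is familiar from quantum verification of matrix products \cite{BS}, and sharing random numbers to detect overlap is the idea of min-wise hashing \cite{Broder}. We know of no earlier version of Theorem \ref{THM:Decoupling}.

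\section{Lower Bounds}\label{SEC:Lower}

If $\rank A\leq k$, any relative-error guarantee forces exact recovery. The following bounds therefore hold for every approximation factor. They are reductions from two known facts. For $k\leq N/2$, deciding whether $N$ bits contain $k-1$ or $k$ ones takes $\Omega(\sqrt{Nk})$ quantum queries \cite{NW}. Computing the parity of $N$ bits takes $\Omega(N)$ quantum queries \cite{BBC}.

\begin{theorem}\label{THM:Lower}
There is an absolute constant $c_0>0$ such that the following hold for $1\leq k\leq n\leq m$ with $m\geq2$, and for algorithms that succeed with probability $9/10$ on every $A\in\{0,1\}^{m\times n}$ of rank at most $k$.
\begin{enumerate}[(i)]
\item Finding $I,J,U$ with $|I|\leq c_0m$, $|J|\leq c_0n$, and $A=A(:,J)UA(I,:)$ takes $\Omega(\sqrt{mnk})$ quantum queries and $\Omega(mn)$ classical queries.
\item Finding explicit factors with $A=XY$ takes $\Omega(mk)$ quantum queries and $\Omega(mn)$ classical queries.
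\item If $k\leq\sqrt n/10$, computing $\rank A$ takes $\Omega(\sqrt{mnk})$ quantum queries.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), arrange a string of $mn$ bits with $k-1$ or $k$ ones as a matrix, which has rank at most $k$. Run the algorithm. The selected columns and rows contain at most $2c_0mn$ entries, and Theorem \ref{THM:Top} finds all ones among them with $O(\sqrt{c_0mnk})$ queries. We then know all three factors, and hence the number of ones in $A$. For small $c_0$, the additional queries are less than half of the $\Omega(\sqrt{mnk})$ that this task requires.

For (ii), place $mk$ arbitrary bits in the first $k$ columns and zeros elsewhere. The factors determine the parity of these bits.

For the classical bounds, let $A$ have a single one in a uniformly random position, and fix the random choices of an algorithm that makes $q$ queries. Except with probability $q/(mn)$, it behaves as it does on the zero matrix. That fixed output is correct for at most a fraction $c_0$ of the positions in (i), since $I$ must contain the nonzero row, and for at most one position in (ii). Thus $q=\Omega(mn)$.

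For (iii), arrange the string from (i) as a matrix in a uniformly random order. Two given ones share a row or column with probability $(m+n-2)/(mn-1)\leq2/n$. So with probability at least $1-k^2/n\geq0.99$, no two do, and the rank equals the number of ones.
\end{proof}

\section{Rank Computation}\label{SEC:Rank}

We finish with exact decompositions. Hamm and Huang \cite{HH} prove that, for $C=A(:,J)$ and $R=A(I,:)$,
\begin{equation}\label{EQ:HH}
\rank C=\rank R=\rank A\iff\rank A(I,J)=\rank A\iff A=CA(I,J)^\dagger R.
\end{equation}
This lets us read the rank from a small submatrix.

\begin{corollary}\label{COR:Rank}
There is a quantum algorithm that, given $A\in\R^{m\times n}$ with $m\geq n$ and of unknown rank $k\geq1$, does the following with probability at least $9/10$. It stops after $\Ot(\sqrt{mnk}+m^{1/2}n^{1/4}k^c)$ queries and returns $k$ and sets $I,J$ of size $k$ with $A=A(:,J)A(I,J)^{-1}A(I,:)$.
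\end{corollary}

\begin{proof}
For the target ranks $k'=1,2,4,\dots$, capped at $n$, run the algorithm of Theorem \ref{THM:Main} twice with $\eps=1/2$. After each run, use Lemma \ref{LEM:Search}(ii) with $t=1$ to find the largest absolute entry of $A-CUR$, and stop if it is zero. With probability at least $9/10$, all tests are correct and we stop no later than the first $k'\geq k$. This value is less than $2k$, which gives the query bound.

When we stop, $A=CUR$, so $\rank C=\rank R=k$. By \eqref{EQ:HH}, the intersection of $C$ and $R$ has rank $k$. Read its $O(k^2)$ entries and choose a nonsingular $k\times k$ submatrix. A second application of \eqref{EQ:HH} gives the decomposition.
\end{proof}

The quantum rank algorithm of Belovs \cite{Belovs} has a cost that depends on the singular values of $A$, whereas the cost in Corollary \ref{COR:Rank} does not. Some restriction on $k$ is needed for the bound $\Ot(\sqrt{mnk})$, because deciding whether an $n\times n$ matrix is singular takes $\Omega(n^2)$ quantum queries \cite{DT}. We leave open the largest range of $k$ and $\eps$ in which that bound holds.

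\appendix

\section{Proof of Lemma \ref{LEM:Regression}}\label{SEC:Appendix}

We use the following classical sampling theorem.

\begin{theorem}[{\cite[Theorem 1.1]{CP}}]\label{THM:CP}
Given $B\in\R^{N\times d}$ and $0<\beta<1$, a randomized algorithm that sees only $B$ produces a diagonal matrix $S$ with $O(d/\beta)$ nonzero entries such that, for every $y\in\R^N$,
\[ \E\|B(SB)^\dagger Sy-BB^\dagger y\|_2^2\leq\beta\|y-BB^\dagger y\|_2^2. \]
\end{theorem}

\begin{proof}[Proof of Lemma \ref{LEM:Regression}]
Let the columns of $W$ be an orthonormal basis of the range of $B$, and put $F=Y-BB^\dagger Y$. Obtain leverage score estimates $\hat\ell_i$ from Theorem \ref{THM:AG}. Let $s=80d/(\beta\delta)$, and let $D$ be a sampling matrix with probabilities $\min\{1,s\hat\ell_i\}$. Its expected number of nonzero entries is at most $2sd$, and $\E\|DF\|_F^2\leq\|F\|_F^2$. By \eqref{EQ:Variance} and $W^TF=0$,
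\[ \E\|W^TD^2W-\Id\|_F^2\leq d/s,\qquad\E\|W^TD^2F\|_F^2\leq\|F\|_F^2/s. \]
So with probability at least $1-4\delta/5$, the matrix $D$ has at most $10sd/\delta$ nonzero entries and
\[ W^TD^2W\succeq\tfrac12\Id,\qquad\|W^TD^2F\|_F^2\leq\frac\beta{16}\|F\|_F^2,\qquad\|DF\|_F^2\leq\frac5\delta\|F\|_F^2. \]
Once the random numbers are fixed, each $D_{ii}$ costs $q$ queries. Theorem \ref{THM:Top} therefore finds $D$, and then $DB$, within the stated budget. For $X_1=(DB)^\dagger DY$ we have
\[ \|BX_1-BB^\dagger Y\|_F^2=\|(W^TD^2W)^{-1}W^TD^2F\|_F^2\leq\frac\beta4\|F\|_F^2. \]

Apply Theorem \ref{THM:CP} to the known matrix $DB$ with parameter $\beta'=\beta\delta^2/200$, and call its output $S'$. Put $S=S'D$ and $X=(SB)^\dagger SY$. Summing over the columns of $Y$, and taking the expectation over $S'$,
\[ \E\|DB(X-X_1)\|_F^2\leq\beta'\|D(Y-BX_1)\|_F^2\leq\beta'\|DF\|_F^2. \]
Hence, except with further probability $\delta/5$,
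\[ \|B(X-X_1)\|_F^2\leq2\|DB(X-X_1)\|_F^2\leq\frac{50\beta'}{\delta^2}\|F\|_F^2=\frac\beta4\|F\|_F^2. \]
The triangle inequality gives the first bound of the lemma, and the Pythagorean theorem gives the second.
\end{proof}

\end{document}
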